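# Sketch and Replay: Low-Memory Multiresolution Reconstruction with Nearly Conjugate Gradient Complexity for Convex Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized image reconstruction is limited by three resources: applications of the forward operator $K$, proximal steps on the regularizer, and memory. Image domain sketching makes the first cheaper by using coarse grids. We show that coarse grids can also reduce the number of proximal steps, for every convex regularizer, while few images are stored. Consider $r+1$ nested resolutions, the coarsest with $n$ pixels. Suppose that $K$ has norm at most $\delta_i$ on the details of resolution $i\ge1$, with $\delta_i$ known, and let $\delta=\sum_i\delta_i$. Our randomized algorithm, ReSk, has the iteration bound of FISTA with $\|K\|$ replaced by $\delta$, plus $n$ iterations per digit. It stores logarithmically many images and data vectors per resolution and $n^4$ further scalars. Its overhead per iteration is linear in the problem size, plus $n^5$. These bounds assume exact proximal steps and real arithmetic, and hold in expectation up to logarithmic factors and powers of $r$. For a strip model of parallel-beam computed tomography (CT) with $N\times N$ pixels, $N$ angles and a $1/N$-strongly convex regularizer, one digit costs $\tilde O(N^{2/5})$ proximal steps and the equivalent of $\tilde O(1)$ full projections, with $O(\log^2N)$ stored images. The FISTA guarantee is $N^{1/2}$ for both counts.

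## 1. Introduction

Tomography, deblurring and many other imaging tasks ask for an image $x\in\mathbb R^d$ given noisy data $b\approx Kx$, where $K\in\mathbb R^{m\times d}$. A standard estimate is a minimizer $x^*$ of
$$\Psi(x)=\tfrac12\|Kx-b\|^2+R(x).\tag{1}$$
Here $R$ is proper, convex and lower semicontinuous, for example total variation with a nonnegativity constraint. FISTA [2] and the primal-dual hybrid gradient method (PDHG) [3] keep a few vectors in memory and evaluate $K$, $K^*$ and the proximal operator of $R$ once per iteration. From a point at distance $D$ from $x^*$, FISTA reaches objective error $\varepsilon$ in $O(\|K\|D/\sqrt\varepsilon)$ iterations. If $R$ is $\mu$-strongly convex, both methods can be tuned to gain a digit in $O(1+\|K\|/\sqrt\mu)$ iterations.

Forward operators are usually smoothing, so $\|K\|$ reflects only a few coarse directions. For quadratic $R$, conjugate gradients exploit this with a short recurrence. If $R=\frac\mu2\|\cdot\|^2$ and all but $n$ singular values of $K$ are at most $\delta$, then $O(n+(1+\delta/\sqrt\mu)\log(1/\varepsilon))$ steps suffice in exact arithmetic [4]. For linear systems, a count of this form is also necessary [5].

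For nonsmooth $R$, one line of work makes iterations cheaper. The ImaSk algorithm of Perelli, Schönlieb and Ehrhardt [1], which is the starting point of this paper, applies $K$ at a randomly chosen resolution. Each of its iterations still needs a full-resolution proximal step, and its convergence bound gives at least order $\|K\|^2/\mu$ iterations per digit. Coarse-grid corrections for nonsmooth problems are developed in [6, 7]. The sliding method of [8] evaluates each summand of an operator in proportion to its own norm, up to a factor exponential in the number of summands. Its number of innermost steps is still governed by the largest norm.

Another line treats a few difficult directions separately. A proximal step in a metric with a rank-$n$ correction reduces to an $n$-dimensional problem [9], which must be solved in every iteration. Nesting an accelerated method inside an $n$-dimensional cutting-plane method multiplies the two iteration counts [10]. See [11] for recent work on saddle-point problems with a small block. Methods that blend gradient steps with cutting planes keep past gradients or a matrix in the ambient dimension [12, 13], which is expensive for images. In general convex optimization, query-optimal methods provably need superlinear memory [14].

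### 1.1. Contribution

We prove that, up to logarithmic factors and powers of the number of resolutions, one algorithm has all of the following properties for every convex regularizer with an exact proximal operator (Theorem 2.1).

- The coarse dimension $n$ and the norm $\delta$ on the details enter the iteration count additively, as for conjugate gradients.
- Resolution $i$ is needed in only a fraction $\delta_i/\delta+1/n$ of this count.
- Memory and overhead per iteration are those of FISTA, plus $n^4$ scalars and $n^5$ operations. Neither grows with the accuracy.

We know of no published method with these simultaneous guarantees. The main new tool is a cutting-plane method that never needs to hold its cuts at full size (Lemma 3.4 and Proposition 3.6). It applies to general bilinear saddle-point problems, so the data term may be nonsmooth too (Theorem 3.1). Section 4 derives the CT bounds and treats operators for which only the decay of the singular values is known.

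## 2. ReSk Algorithm

### 2.1. The Idea in a Nutshell

Let $S_0,\dots,S_r=I$, with $r\ge1$, be orthogonal projections with nested ranges, such as the block averages in [1]. Write $S_0=T_0^*T_0$, where $T_0\in\mathbb R^{n\times d}$ has orthonormal rows. We split
$$K=\sum_{i=0}^rK_i,\qquad K_0=KS_0,\qquad K_i=K(S_i-S_{i-1}),$$
so that $K_i$ can be evaluated on grid $i$. We assume known positive bounds
$$\|K_i\|\le\delta_i\ \ (i\ge1),\qquad \delta:=\sum_{i=1}^r\delta_i,\qquad L\ge\max(\|K\|,\delta),$$
and put
$$\kappa:=3L/\delta,\qquad H:=\lceil\log_2(40\,n\log\kappa)\rceil,\qquad M:=2^H.\tag{2}$$

Each proximal step yields a linear inequality, or *cut*, for the solution. A cutting-plane method can use these cuts to resolve the coarse directions and the details together. However, each cut is a full-size vector, and each new query normally combines all earlier cuts. We avoid this cost with three devices.

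1. **Dyadic queries.** Iterations are grouped into blocks of length $2^\ell$. A query is a coarse vector plus one frozen combination of cuts from each of at most $H$ finished blocks.
2. **Sketch.** The coefficients of these combinations are computed from short random sketches of the cuts.
3. **Replay.** Once the coefficients of a block are known, we run the block again and accumulate the combination.

Queries within a block stay close together. Fine resolutions therefore need refreshing only at the start of long blocks.

### 2.2. The Algorithm

As in [1], we use the saddle-point form of (1), given by
$$\mathcal L(x,y)=\langle y,Kx-b\rangle-\tfrac12\|y\|^2+R(x)=\Psi(x)-\tfrac12\|y-(Kx-b)\|^2.\tag{3}$$
ReSk calls the saddle-point solver of Section 3 with decreasing radii.

> **Algorithm 2.1** (ReSk for problem (1)).
>
> **Input:** $x^0$, a bound $D\ge\|x^0-x^*\|$, accuracy $\varepsilon$, and a strong convexity constant $\mu\in[0,L^2]$ of $R$.
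>
> 1. Set $x=x^0$, $y=Kx^0-b$ and $\Delta=LD$.
> 2. Set $\mu'=\mu$ if $\mu>0$, and $\mu'=\Delta^2/D^2$ otherwise.
> 3. Apply Algorithm 3.2 to $\mathcal L$ in the variables $(\sqrt{\mu'}x,y)$, from the current point, with radius $\sqrt5\Delta$ and accuracy $\Delta^2/8$. Let $(\bar x,\bar y)$ be its result in the original variables.
> 4. If $\Delta^2/8\le\varepsilon$, return $\bar x$.
> 5. Set $y=\bar y$ and halve $\Delta$. If $\mu>0$, also set $x=\bar x$. Go to line 2.

We work in real arithmetic with exact proximal operators. An *iteration* is one evaluation of the proximal operator, including evaluations made during replays. Counts for an operator include its adjoint, and counts for $K_0$ include $T_0$. The notation $\tilde O$ hides factors polynomial in $r$, $\log(d+m)$ and $\log\kappa$.

**Theorem 2.1.** *Suppose that (1) has a minimizer $x^*$ with $\|x^0-x^*\|\le D$, and let $0<\varepsilon\le L^2D^2/2$. Put*
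$$\mathcal N=\begin{cases}n\log(L^2D^2/\varepsilon)+\delta D/\sqrt\varepsilon,&\mu=0,\\ (n+\delta/\sqrt\mu)\log(L^2D^2/\varepsilon),&\mu>0.\end{cases}$$
*Algorithm 2.1 terminates almost surely, and its output always satisfies $\Psi(\bar x)-\Psi(x^*)\le\varepsilon$. In expectation it uses*

1. *$\tilde O(\mathcal N)$ iterations and applications of $K_0$;*
2. *$\tilde O((\delta_i/\delta+1/n)\mathcal N)$ applications of $K_i$, for each $i\ge1$;*
3. *$\tilde O((d+m+n^5)\mathcal N)$ further arithmetic operations.*

*It never stores more than $O(rH)$ vectors in $\mathbb R^{d+m}$ and $\tilde O(n^4)$ further scalars.*

We deduce this from Theorem 3.1 in Section 3.6.

## 3. Low-Memory Algorithm for Saddle-Point Problems

Let $f$ and $g$ be proper, convex and lower semicontinuous, and consider
$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^m}\ \mathcal L(x,y):=\langle y,Ax\rangle-f^*(y)+g(x),\qquad A=\sum_{i=0}^rA_i.$$
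We assume $A_0=A_0S_0$, $\|A_0\|\le L$ and $\|A_i\|\le\delta_i$ for $i\ge1$, with $\delta=\sum_{i\ge1}\delta_i\le L$. The numbers $\kappa,H,M$ are given by (2).

For $z=(x,y)$ put $h(z)=g(x)+f^*(y)$, $B_iz=(A_i^*y,-A_ix)$ and $B=\sum_iB_i$. Each $B_i$ is skew-symmetric and has the same norm as $A_i$. For $\bar z,z\in\operatorname{dom}h$, the gap
$$G(\bar z,z):=\mathcal L(\bar x,y)-\mathcal L(x,\bar y)=h(\bar z)-h(z)+\langle Bz,\bar z\rangle$$
is convex in $\bar z$.

**Theorem 3.1.** *Given $z^0$ and $D,\varepsilon>0$, Algorithm 3.2 almost surely returns $\bar z\in\operatorname{dom}h$ such that*
$$G(\bar z,z)\le\varepsilon\quad\text{for all }z\in\operatorname{dom}h\text{ with }\|z-z^0\|\le D.$$
*Let $\mathcal N=HM+rH^2(H^2+r)\delta D^2/\varepsilon$. In expectation the algorithm uses $O(\mathcal N)$ evaluations of $\operatorname{prox}_{h/\delta}$ and $A_0$, $O((\delta_i/\delta+1/n)\mathcal N)$ applications of each $A_i$ with $i\ge1$, and $\tilde O((d+m+n^5)\mathcal N)$ further operations. It stores $O(rH)$ vectors in $\mathbb R^{d+m}$ and $\tilde O(n^4)$ further scalars.*

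Sections 3.1–3.3 construct the cutting-plane method, Section 3.4 supplies its cuts, and Section 3.5 combines them.

### 3.1. Inscribed Ellipsoids

Let $P=\{w:\sigma_s(w)\ge0\text{ for all }s\}$ be a polyhedron with nonempty interior in a Euclidean space. Each slack $\sigma_s$ is affine, with gradient $-\nu_s\ne0$. For $w\in\operatorname{int}P$ define
$$V_P(w)=\min\{\operatorname{tr}(\Sigma-I)-\log\det\Sigma:\ \Sigma\succ0,\ \langle\nu_s,\Sigma\nu_s\rangle\le\sigma_s(w)^2\ \text{for all }s\},$$
and put $V_P=\infty$ elsewhere. The constraints say that the ellipsoid with center $w$ and shape $\Sigma$ lies in $P$. This is a regularized form of the inscribed ellipsoid potential [15]. A similar Gaussian relative entropy is used in confidence-weighted learning [17].

**Lemma 3.2.** *The minimizing matrix satisfies $\Sigma\preceq I$, and*
$$V_P(w)=\max_{0\le\pi_s\le1}\Big\{\log\det\Big(I+\sum_s\frac{\pi_s}{\sigma_s(w)^2}\nu_s\nu_s^*\Big)-\sum_s\pi_s\Big\}.\tag{4}$$
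*The expression in braces is concave in $\pi$, and is convex and nonincreasing in the slacks. Hence $V_P$ is convex and nonnegative, and tends to infinity at the boundary of $P$.*

*Proof.* Slater's condition holds. With multipliers $\pi_s/\sigma_s^2$, the Lagrangian is minimized by $\Sigma=(I+\sum_s\pi_s\nu_s\nu_s^*/\sigma_s^2)^{-1}\preceq I$, and its value is the expression in (4). Complementary slackness gives $\pi_s=\pi_s\langle\nu_s,\Sigma\nu_s\rangle/\sigma_s^2\le1$.

Concavity in $\pi$ is that of $\log\det$. By the Cauchy–Binet formula, the determinant is a nonnegative combination of products of the $\sigma_s^{-2}$. These products are log-convex and nonincreasing, and so is their sum. ∎

An *$\eta$-minimizer* of a function is a point whose value exceeds the minimum by at most $\eta$. The next lemma adapts Khachiyan's argument for inscribed ellipsoids [16].

**Lemma 3.3.** *Let $Q=\|\cdot-w_0\|^2+\mathrm{const}$, and let $w$ be an $\eta$-minimizer of $Q+V_P$. If $P'=P\cap\{\langle\nu,\cdot-w\rangle\le0\}$ with $\nu\ne0$, then*
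$$\min(Q+V_{P'})\ge\min(Q+V_P)-\eta+2\log(9/8).$$

*Proof.* Take $w'\in\operatorname{int}P'$, and let $\Sigma,\Sigma'$ attain $V_P(w)$ and $V_{P'}(w')$. Write $\Sigma=XX^*$ and $\Sigma'=X\Lambda^2X^*$, with $\Lambda$ positive and diagonal. Put $\bar w=(w+w')/2$ and $e=(w-w')/2$, so that $Q(\bar w)=\frac12(Q(w)+Q(w'))-\|e\|^2$.

We construct a matrix $\bar\Sigma$, feasible for $P$ at $\bar w$, with
$$\begin{aligned}\operatorname{tr}\bar\Sigma&\le\tfrac12(\operatorname{tr}\Sigma+\operatorname{tr}\Sigma')+\|e\|^2,\\ \log\det\bar\Sigma&\ge\tfrac12(\log\det\Sigma+\log\det\Sigma')+\log\tfrac98.\end{aligned}\tag{5}$$

If some $\Lambda_{jj}\le1/2$, take $\bar\Sigma=\frac14X(I+\Lambda)^2X^*$. It is feasible by the triangle inequality. The trace bound follows from $(1+\lambda)^2/4\le(1+\lambda^2)/2$. The determinant bound holds because $(1+\lambda)^2/(4\lambda)$ is always at least $1$, and is at least $9/8$ for $\lambda\le1/2$.

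Otherwise put $\Gamma=X\Lambda X^*$ and $\bar\Sigma=\Gamma+ee^*$. Feasibility follows from
$$\langle\nu_s,\Gamma\nu_s\rangle\le\|X^*\nu_s\|\,\|\Lambda X^*\nu_s\|\le\sigma_s(w)\sigma_s(w')=\sigma_s(\bar w)^2-\langle\nu_s,e\rangle^2.$$
The trace bound follows from $\Lambda\preceq(I+\Lambda^2)/2$. In this case $\Gamma\preceq2\Sigma'$, and the new constraint gives $\langle\nu,\Sigma'\nu\rangle\le4\langle\nu,e\rangle^2$. Hence
$$\langle e,\Gamma^{-1}e\rangle\ge\frac{\langle\nu,e\rangle^2}{\langle\nu,\Gamma\nu\rangle}\ge\frac18,$$
and the matrix determinant lemma gives (5).

In both cases $\phi:=\min(Q+V_P)$ satisfies $\phi\le\frac12(\phi+\eta+Q(w')+V_{P'}(w'))-\log(9/8)$. Rearranging proves the claim. ∎

### 3.2. Dyadic Cutting Planes

This subsection involves only short vectors. Let $k\le2n$ and $\mathcal H=\mathbb R^{n'}\times\mathbb R^M$, where the sketch length $n'=\tilde O(M^3)$ will be fixed in Section 3.3. The $s$-th *cut*, requested at a point $(u_s,c_s)\in\mathbb R^k\times\mathcal H$, is an affine function
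$$\chi_s(u,v)=\langle a_s,u-u_s\rangle+\langle\hat q_s,v-c_s\rangle,\qquad\|a_s\|\le\kappa,\quad\|\hat q_s\|\le1.\tag{6}$$
The $\mathbb R^M$-component of $\hat q_s$ must be $\frac12\mathbf 1_s$, where $\mathbf 1_s$ is the $s$-th unit vector. Thus every cut has a *private coordinate*. Otherwise the cuts are arbitrary and may be chosen adaptively.

A *model* $\mathcal M$ consists of a space $\mathbb R^k\times\mathcal H^j$, a polyhedron $P$ in it, and a strictly convex quadratic $Q$. Its potential is $\Phi_{\mathcal M}=Q+V_P$, with minimum $\phi(\mathcal M)$. We write $u(w)$ for the $\mathbb R^k$-component of a point $w$.

For a set $\mathcal I$ of cuts, the extension $\mathcal M[\mathcal I,\ell,Q']$ adds a variable $v\in\mathcal H$, the quadratic $Q'(v)$, and the constraints
$$\chi_s(u(w),v)\le-2\ell\qquad(s\in\mathcal I).$$
A cut will occur at most once in any model. The private coordinates then make the normals linearly independent, so every polyhedron has nonempty interior. By (4), the extended potential is nondecreasing in $\ell$, and
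$$\Phi_{\mathcal M[\mathcal I,\ell,Q']}(w,v)\ge\Phi_{\mathcal M}(w)+Q'(v),\quad\text{with equality if }\mathcal I=\emptyset.\tag{7}$$

Put $\omega=1/(20\kappa(H+1))$. The following recursion merges blocks in the pattern of the logarithmic method for data structures [18].

> **Algorithm 3.1** ($\mathrm{Explore}(\ell,\mathcal M,u,c)$, a call of height $\ell$).
>
> 1. If $\ell=0$, request a cut at $(u,c)$ and return it.
> 2. Set $\mathcal I=\mathrm{Explore}(\ell-1,\mathcal M,u,c)$.
> 3. Let $(w^+,c^+)$ minimize the potential of $\mathcal M^+=\mathcal M[\mathcal I,\ell-1,(\ell+1)\|\cdot-c\|^2]$. Compute $u'$ and $c'=c+\sum_{s\in\mathcal I}t_s\hat q_s$ with $\|(u',c')-(u(w^+),c^+)\|\le\omega$ and with all entries of $u'$ and $t$ in $\frac{\omega}{4M}\mathbb Z$.
> 4. If $\|(u',c')-(u,c)\|^2>2^\ell$, return $\mathcal I$.
> 5. Set $\mathcal M'=\mathcal M[\mathcal I,\ell-1,(\ell+1)\|\cdot-c\|^2-\ell\|\cdot-c'\|^2]$.
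> 6. Set $\mathcal I'=\mathrm{Explore}(\ell-1,\mathcal M',u',c')$ and return $\mathcal I\cup\mathcal I'$.

The root call is $\mathrm{Explore}(H,\mathcal M_0,0,0)$, where $\mathcal M_0$ is $\mathbb R^k$ with $Q(u)=\|u\|^2$ and no constraints. It requests at most $M$ cuts. By line 4, the point $(u,c)$ of any descendant of a call of height $\ell$ lies within
$$\sum_{j=1}^{\ell}2^{j/2}\le3.42\cdot2^{\ell/2}\tag{8}$$
of that call's point.

The subtraction in line 5 is essential. The second half of the block works with a fresh copy of $v$, and line 5 hands it all but one unit of the curvature. The two copies can then be merged without loss. A constant-factor loss at each height would cost a power of $M$.

**Lemma 3.4.** *Suppose that the quadratic of $\mathcal M$ has the form $\|\cdot-w_0\|^2+\mathrm{const}$, and that $\Phi_{\mathcal M}$ has a $\frac1{100}$-minimizer $w$ with $\|u(w)-u\|\le\omega$. Then, for $\ell\le H$, the set $\mathcal J=\mathrm{Explore}(\ell,\mathcal M,u,c)$ satisfies*
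$$\phi\big(\mathcal M[\mathcal J,\ell,(\ell+1)\|\cdot-c\|^2]\big)\ge\phi(\mathcal M)+\frac{2^\ell}5+\frac1{100}.\tag{9}$$

*Proof.* We use induction on $\ell$.

*A single cut.* For $\ell=0$ we have $|\chi_s(u(w),c)|\le\kappa\omega$. Changing the $s$-th private coordinate of $c$ by at most $2\kappa\omega\le1/10$ moves $(w,c)$ onto the hyperplane $\chi_s=0$. By (7), the resulting point is a $\frac2{100}$-minimizer for $\mathcal M[\emptyset,0,\|\cdot-c\|^2]$. Lemma 3.3 gives an increase of at least $2\log(9/8)-0.02>0.21$.

Now let $\ell\ge1$ and $\phi^+=\phi(\mathcal M^+)$. The induction hypothesis for line 2, with the quadratic increased from $\ell\|\cdot-c\|^2$ to $(\ell+1)\|\cdot-c\|^2$, gives
$$\phi^+\ge\phi(\mathcal M)+2^{\ell-1}/5+1/100.\tag{10}$$

*Early return.* Let $w^\circ$ minimize $\Phi_{\mathcal M}$. Strong convexity gives $\|u(w^\circ)-u\|\le1/10+\omega$ and, together with (7),
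$$\phi^+\ge\phi(\mathcal M)+\|w^+-w^\circ\|^2+\|c^+-c\|^2.$$
If line 4 returns, then $\phi^+-\phi(\mathcal M)\ge(2^{\ell/2}-1/10-2\omega)^2\ge2^\ell/4$. The left side of (9) is at least $\phi^+$, so (9) holds.

*The second call.* Suppose that line 4 does not return. Optimality of $(w^+,c^+)$ and convexity of $V$ give, for all $(w,v)$,
$$\Phi_{\mathcal M'}(w,v)\ge\phi^++(\ell+1)\|v-c^+\|^2-\ell\|v-c'\|^2\ge\phi^+-\ell(\ell+1)\omega^2.$$
Hence
$$\phi(\mathcal M')\ge\phi^+-1/100.\tag{11}$$
Since $\Phi_{\mathcal M'}(w^+,c^+)\le\phi^+$, the point $(w^+,c^+)$ is a $\frac1{100}$-minimizer for $\mathcal M'$. The quadratic added in line 5 has leading coefficient one. The induction hypothesis therefore applies to line 6. With $\mathcal M''=\mathcal M'[\mathcal I',\ell-1,\ell\|\cdot-c'\|^2]$ it gives
$$\phi(\mathcal M'')\ge\phi(\mathcal M')+2^{\ell-1}/5+1/100.\tag{12}$$

*Merging.* Let $(w,v)$ be the minimizer for the model on the left of (9), and let $\Sigma\preceq I$ be its optimal matrix. Test $\mathcal M''$ with the point $(w,v,v)$ and the matrix $\Sigma\oplus I$. The terms $\mp\ell\|v-c'\|^2$ cancel, so the quadratic is unchanged. The trace and determinant terms are also unchanged. The constraints from $\mathcal M$ and $\mathcal I$ continue to hold.

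For $s\in\mathcal I'$, write $\|\cdot\|_\Sigma=\langle\cdot,\Sigma\,\cdot\rangle^{1/2}$ and pad $a_s$ with zeros. Since $\Sigma\preceq I$ and $\|\hat q_s\|\le1$,
$$\begin{aligned}\|(a_s,0,\hat q_s)\|_{\Sigma\oplus I}&\le\|(a_s,0)\|_\Sigma+1\le\|(a_s,\hat q_s)\|_\Sigma+2\\&\le-\chi_s(u(w),v)-2(\ell-1).\end{aligned}$$
These constraints hold as well. The left side of (9) is therefore at least $\phi(\mathcal M'')$, and adding (10)–(12) finishes the proof. ∎

From now on let $\rho^2=M/(50(H+1))$.

**Lemma 3.5.** *After the root call, one can compute a probability vector $\lambda$ on its cuts such that*
$$\sum_s\lambda_s\chi_s(u,v)\ge-2H-3\qquad\text{whenever }\|(u,v)\|\le2\rho.\tag{13}$$
*Given the cuts, the root call and this computation take $\tilde O(M^6)$ operations and store $\tilde O(M^4)$ scalars.*

*Proof.* Suppose that some $(u,v)$ of norm at most $2\rho$ had $\chi_s(u,v)\le-2H-2$ for every $s$. Then $\Sigma=\kappa^{-2}I_k\oplus I$ would be feasible there for the model in (9) with $\ell=H$. The potential would be at most
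$$4(H+1)\rho^2+2k\log\kappa\le0.08M+0.1M<M/5,$$
contradicting Lemma 3.4. By the minimax theorem, (13) therefore holds for some $\lambda$ with $-2H-2$ on the right. It suffices to maximize the concave function $\sum_s\lambda_s\chi_s(0)-2\rho\|\sum_s\lambda_s(a_s,\hat q_s)\|$ over the simplex to accuracy $1$. The ellipsoid method does this within the stated bounds.

It remains to implement line 3. Let $j\le M$ be the number of constraints of $\mathcal M^+$. Their Gram matrix takes $\tilde O(M^5)$ operations to form, and its eigenvalues lie in $[1/4,M(\kappa^2+1)]$. The Hessian of $Q$ lies between $2I$ and $2(H+1)I$. By (8), the minimizer of $Q$ and the constraint offsets are bounded by a polynomial in $\kappa M$.

For a slack vector $\sigma\in\mathbb R^j$, let $w(\sigma)$ minimize $Q$ among points with these slacks. It is affine in $\sigma$, and its last component belongs to $c+\operatorname{span}\{\hat q_s:s\in\mathcal I\}$. By (4), the problem becomes a convex–concave game in $(\sigma,\pi)$, whose payoff is $Q(w(\sigma))$ plus the expression in braces.

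Comparison with $\sigma=(1,\dots,1)$ bounds the optimal slacks by a polynomial in $\kappa M$. Raising small slacks does not increase $V$. For a sufficiently large polynomial $\Theta$ in $\kappa M$, we may thus restrict to $\sigma\in[1/\Theta,\Theta]^j$ at a cost of at most $\omega^2/8$. On this box the payoff gradient is polynomially bounded and takes $O(j^3)$ operations to compute.

We now use the ellipsoid method with accuracy certificates [19]. For a convex–concave game on boxes of dimension $O(j)$, it attains a prescribed duality gap in $O(j^2\log(j\Theta'))$ steps, where $\Theta'$ bounds the gradients, the side lengths, their reciprocals and the reciprocal gap. Each step needs one gradient and at most $O(j^3)$ further operations and $O(j^2)$ stored numbers.

A gap of $\omega^2/8$ yields an $\omega^2/4$-minimizer, which lies within $\omega/2$ of $(w^+,c^+)$. Rounding its at most $k+M\le2M$ coefficients adds at most $\omega/4$. Line 3 thus costs $\tilde O(M^5)$ operations, and it is executed fewer than $M$ times. ∎

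### 3.3. Sketch and Replay

We use the following result of Krahmer and Ward [20]. Fix $p\ge2$ vectors in a space of dimension $d'$, and let $\xi\in(0,1)$. A rescaled, randomly subsampled Hadamard matrix $\Omega$ with random column signs and $O(\xi^{-2}\log p\,\log^4d')$ rows preserves all their squared norms within $1\pm\xi$, with probability at least $9/10$. It takes $O(d')$ storage and $O(d'\log d')$ operations to apply. We pad the dimension to a power of two, and use the identity if the row bound exceeds $d'$.

The unit sphere of a $j$-dimensional subspace has a $1/4$-net of size at most $9^j$. The norm of a symmetric form is at most twice its largest absolute value on such a net. Consequently, for any $p$ fixed subspaces of dimension at most $j$, a sketch with $O(\xi^{-2}(j+\log p)\log^4d')$ rows satisfies
$$|\langle\Omega v,\Omega v'\rangle-\langle v,v'\rangle|\le\xi\|v\|\|v'\|\tag{14}$$
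within each subspace, simultaneously, with probability at least $9/10$.

Let $\mathcal E=(\mathbb R^{d+m})^{r+1}$ and let $U:\mathbb R^k\to\mathcal E$ be an isometry. Define the norm
$$|F|:=\|F-UU^*F\|+\|U^*F\|/\kappa.$$
From a vector $F^s\in\mathcal E$ we form the cut (6) with
$$a_s=\frac{U^*F^s}{2|F^s|},\qquad q_s=\frac{F^s-UU^*F^s}{2|F^s|},\qquad\hat q_s=\big(\Omega q_s,\tfrac12\mathbf 1_s\big).\tag{15}$$
If $F^s=0$, we take $a_s=0$ and $q_s=0$. The run is aborted if $\|\hat q_s\|>1$.

The argument $c$ of a call is a combination of earlier $\hat q_s$. Let $v$ be the same combination of the $q_s$. We call $Uu+v\in\mathcal E$ the *center* of the call. Let $\zeta^{s,\ell}$ be the center of the ancestor of height $\ell$ of leaf $s$, so that $\zeta^{s,0}$ is the leaf's own center and $\zeta^{s,H}=0$. An *oracle* is any fixed map $(\zeta^{s,0},\dots,\zeta^{s,H})\mapsto F^s$.

Recomputing in place of storing is familiar from checkpointing [21] and from two-pass sketched Krylov methods [22]. Here the combinations feed back into a nonlinear oracle, and the dyadic structure keeps recomputation affordable.

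**Proposition 3.6.** *For any oracle, Algorithm 3.1 with the cuts (15) can be implemented using $O(H)$ vectors in $\mathcal E$ and $\tilde O(M^4)$ further scalars. Including one final replay, each call is entered at most $H+2$ times. Besides the oracle, this takes $O(HM)$ applications of $U$ and $U^*$, and $\tilde O(M(d+m)+M^6)$ operations.*

*With probability at least $9/10$, the run is not aborted, it satisfies*
$$\|\zeta^{s,0}-\zeta^{s,\ell}\|^2\le16\cdot2^\ell\quad\text{for all }s,\ell,\tag{16}$$
*and it yields a probability vector $\lambda$ with*
$$\sum_s\lambda_s\langle F^s,\zeta^{s,0}-\zeta\rangle\le(4H+8)\sum_s\lambda_s|F^s|\quad\text{for all }\|\zeta\|\le\rho.\tag{17}$$

*Proof.* The *record* of a possibly unfinished run consists of its recursion tree and the coefficients $(u',t)$ of every call that passed line 4.

*Replay.* At a leaf we keep $a_s$, $\hat q_s$ and $|F^s|$, and discard $q_s$. We also keep the centers of the active calls and their components orthogonal to $\operatorname{range}U$. The only missing quantity is $\sum_{s\in\mathcal I}t_sq_s$, which is needed before line 6.

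To obtain it, open an accumulator for this sum and traverse the finished subtree of line 2 again. On entering an internal call that passed line 4, open another accumulator for that call's own sum, whose coefficients are now in the record. At a leaf, evaluate the oracle, form $q_s$, and add its recorded multiple to every open accumulator. When the first half of a call ends, close its accumulator. Together with the recorded $u'$, it gives the center of the second half.

By induction over the leaves, this reproduces the original vectors. A replay never starts another replay, and it holds $O(H)$ accumulators and centers. A call is entered once originally, at most once for each ancestor, and once in a final replay of the whole tree. Lemma 3.5 gives the remaining resource bounds, provided $n'=\tilde O(M^3)$.

*Sketch.* The $q_s$ depend on $\Omega$, but only through the record. Indeed, the record and the oracle determine all centers and all $q_s$, again by induction over the leaves. Recorded entries are at most $4\sqrt M$ in absolute value: use (8) for $u'$, and $\|t\|\le2\|c'-c\|$ for $t$. There are at most $2M^2$ entries, all on the grid of line 3. Hence there are $\exp(O(M^2\log(\kappa M)))$ possible records.

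Each record determines a subspace $\mathcal V=\operatorname{span}\{q_s\}$ of dimension at most $M$. Apply (14) to all these subspaces with $\xi=1/(4\sqrt M)$. This requires $n'=\tilde O(M^3)$ rows. Assume from now on that (14) holds for all of them.

Since $\|q_s\|\le1/2$, no abort occurs. Also, (8) and $3.42/\sqrt{1-\xi}\le4$ give (16). If some $F^s=0$, putting all weight on it proves (17).

Otherwise take $\|\zeta\|\le\rho$. Let $u=U^*\zeta$, and let $v$ be the orthogonal projection of $\zeta$ onto $\mathcal V$. Write $\zeta^{s,0}=Uu_s+v_s$ with $v_s\in\mathcal V$. The point $(u,(\Omega v,0))$ has norm at most $2\rho$, and the $s$-th private coordinate of $c_s$ vanishes. By (14),
$$\Big|\chi_s\big(u,(\Omega v,0)\big)-\frac{\langle F^s,\zeta-\zeta^{s,0}\rangle}{2|F^s|}\Big|\le\xi\|q_s\|\|v-v_s\|\le\frac\xi2(\rho+4\sqrt M)\le1.$$
The weights of Lemma 3.5 therefore satisfy $\sum_s\lambda_s\langle F^s,\zeta^{s,0}-\zeta\rangle/|F^s|\le4H+8$. Replacing them by weights proportional to $\lambda_s/|F^s|$ gives (17). ∎

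### 3.4. Multiresolution Cuts

We need cuts that remain valid when fine resolutions have not been evaluated recently. The construction is an instance of asynchronous projective splitting [23] with forward steps [24].

Put $\hat B_i=B_i/\delta_i$ and define the lift $Jz=(z,\hat B_1z,\dots,\hat B_rz)\in\mathcal E$, so that $\|J\|^2\le r+1$. Let $U$ be an orthonormal basis of $\operatorname{range}T_0^*\times\operatorname{range}A_0$, placed in the first component of $\mathcal E$. This space has dimension $k\le2n$ and contains the range of $B_0$.

We do not store the basis. The Gram matrix of $A_0T_0^*$ takes $O(n)$ coarse evaluations to form and $O(n^3)$ operations to factor. Afterwards, applying $U$ or $U^*$ takes $O(1)$ coarse evaluations and $O(n^2)$ operations.

Given a point $\zeta=(\zeta_0,\dots,\zeta_r)$ and *anchors* $\tilde\zeta^1,\dots,\tilde\zeta^r\in\mathcal E$, define
$$z_i=\tilde\zeta^i_0-\hat B_i\tilde\zeta^i_0+\tilde\zeta^i_i,\qquad p=\operatorname{prox}_{h/\delta}\Big(\zeta_0-\delta^{-1}\Big(B_0\zeta_0+\sum_{i\ge1}\delta_i\zeta_i\Big)\Big).$$
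With $e=\zeta_0-p$, the vector $p^\sharp=\delta e-B_0\zeta_0-\sum_{i\ge1}\delta_i\zeta_i$ belongs to $\partial h(p)$. Define the affine function
$$\psi(\zeta')=\langle p^\sharp+B_0p,\,p-\zeta_0'\rangle+\sum_{i\ge1}\delta_i\big(\langle\zeta'_i,p-z_i\rangle-\langle\hat B_iz_i,\zeta'_0\rangle\big),\tag{18}$$
and put $F=-\nabla\psi$. For $i\ge1$, the operator $B_i$ enters only through $z_i$ and $\hat B_iz_i$. It is therefore applied twice per anchor.

**Lemma 3.7.** *We have $G(p,z)\le\psi(Jz)$ for all $z\in\operatorname{dom}h$. Moreover, there is $W\ge0$ such that*
$$\psi(\zeta)\le-\frac W6+4\sum_{i\ge1}\delta_i\|\zeta-\tilde\zeta^i\|^2,\qquad|F|\le5\sqrt{\delta W}.$$

*Proof.* Skew-symmetry gives $\psi(Jz)=\langle p^\sharp,p-z\rangle+\langle Bz,p\rangle\ge G(p,z)$.

Put $\alpha_i=\zeta_0-z_i$, $\beta_i=\zeta_i-\hat B_iz_i$ and $W=\delta\|e\|^2+\sum_i\delta_i(\|\alpha_i\|^2+\|\beta_i\|^2)$. Substitution in (18) and skew-symmetry give
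$$\psi(\zeta)=-\delta\|e\|^2+\sum_i\delta_i\langle\alpha_i,\beta_i\rangle.$$
Let $(\tilde\alpha_i,\tilde\beta_i)$ be the same pair with $\zeta$ replaced by $\tilde\zeta^i$, and let $a$ be its norm. The definition of $z_i$ gives $\tilde\beta_i=-\tilde\alpha_i+\hat B_i\tilde\alpha_i$. Thus $\|\tilde\beta_i\|^2\le2\|\tilde\alpha_i\|^2$ and $\langle\tilde\alpha_i,\tilde\beta_i\rangle=-\|\tilde\alpha_i\|^2\le-a^2/3$.

The quadratic form $\langle\alpha,\beta\rangle+\frac16\|(\alpha,\beta)\|^2$ has norm $2/3$. Expanding it about $(\tilde\alpha_i,\tilde\beta_i)$, with $t=\|\zeta-\tilde\zeta^i\|$, gives
$$\langle\alpha_i,\beta_i\rangle+\tfrac16\|(\alpha_i,\beta_i)\|^2\le-\tfrac16a^2+\tfrac43at+\tfrac23t^2\le4t^2.$$
This proves the bound on $\psi(\zeta)$.

Finally, $F=F'-(B_0e,0,\dots,0)$, where $F'_0=\delta e-\sum_i\delta_i\beta_i$ and $F'_i=\delta_i(e-\alpha_i)$. By Cauchy–Schwarz, both $\|F'_0\|$ and $\sum_{i\ge1}\|F'_i\|$ are at most $\sqrt{2\delta W}$. Hence $\|F'\|\le2\sqrt{\delta W}$. The term containing $B_0e$ lies in $\operatorname{range}U$, so $|F|\le2\|F'\|+L\|e\|/\kappa\le5\sqrt{\delta W}$. ∎

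### 3.5. Convergence Analysis

Set
$$\ell_i=\min\{H,\lfloor\log_2(\delta/\delta_i)\rfloor\},\qquad\tau^2=\frac{\varepsilon}{(600(H+2)^2+64r)\delta},\qquad j_{\max}=\Big\lceil\frac{(r+1)D^2}{\tau^2\rho^2}\Big\rceil.$$

> **Algorithm 3.2** (ReSk for saddle-point problems).
>
> **Input:** $z^0$, radius $D$, accuracy $\varepsilon$. Set $o^0=Jz^0$.
>
> For $j=0,\dots,j_{\max}-1$:
>
> 1. Run the procedure of Proposition 3.6 with a fresh sketch. At leaf $s$, use (18) with the point $o^j+\tau\zeta^{s,0}$ and the anchors $o^j+\tau\zeta^{s,\ell_i}$ to obtain $p^s,\psi^s,F^s$.
> 2. In the final replay, accumulate $\bar p^j=\sum_s\lambda_sp^s$ and $\bar\psi^j=\sum_s\lambda_s\psi^s$. Put $\bar F^j=-\nabla\bar\psi^j$.
> 3. If the run aborted, or if $\bar\psi^j(o^j)+\tau\rho\|\bar F^j\|>\varepsilon$, go back to line 1.
> 4. If $\bar F^j=0$, return $\bar p^j$. Otherwise set $o^{j+1}=o^j-\tau\rho\,\bar F^j/\|\bar F^j\|$.
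>
> **Output:** the average of the $\bar p^j$ with weights proportional to $1/\|\bar F^j\|$.

*Proof of Theorem 3.1.* Suppose that (16) and (17) hold in a run. For $\|\zeta-o^j\|\le\tau\rho$, Lemma 3.7 gives
$$\begin{aligned}\bar\psi^j(\zeta)&\le\sum_s\lambda_s\Big(-\frac{W_s}6+20(H+2)\tau\sqrt{\delta W_s}\Big)+64\tau^2\sum_i\delta_i2^{\ell_i}\\&\le\big(600(H+2)^2+64r\big)\tau^2\delta=\varepsilon.\end{aligned}$$
Each run therefore passes line 3 with conditional probability at least $9/10$. The algorithm terminates almost surely, after at most $10j_{\max}/9$ runs in expectation.

For every accepted run, Lemma 3.7 and convexity give $G(\bar p^j,z)\le\bar\psi^j(Jz)$. If $\bar F^j=0$, the right side is at most $\varepsilon$. Otherwise the acceptance test implies, for every $\zeta$,
$$\frac{\bar\psi^j(\zeta)-\varepsilon}{\|\bar F^j\|}\le\frac{\langle\bar F^j,o^j-\zeta\rangle}{\|\bar F^j\|}-\tau\rho=\frac{\|o^j-\zeta\|^2-\|o^{j+1}-\zeta\|^2}{2\tau\rho}-\frac{\tau\rho}2.$$
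Take $\zeta=Jz$ with $\|z-z^0\|\le D$. Since $\|o^0-\zeta\|^2\le(r+1)D^2\le j_{\max}\tau^2\rho^2$, the sum over $j$ is nonpositive. Convexity of $G(\cdot,z)$ proves the accuracy claim.

A run evaluates the oracle at most $(H+2)M$ times, and $(H+2)Mj_{\max}=O(\mathcal N)$. The vectors $z_i$ and $\hat B_iz_i$ are computed on entering a call of height $\ell_i$ and kept until that call ends. There are at most $M2^{-\ell_i}\le1+2M\delta_i/\delta$ such calls, each entered at most $H+2$ times. As $M\ge n$, this gives the count for $A_i$. The remaining bounds follow from Proposition 3.6 and $M=O(n\log\kappa)$. ∎

### 3.6. Normalization

*Proof of Theorem 2.1.* Passing to the variables $(\sqrt{\mu'}x,y)$ divides $K_i$, $\delta_i$ and $L$ by $\sqrt{\mu'}$. It leaves $\kappa$ and $\delta_i/\delta$ unchanged. By Theorem 3.1, one stage therefore takes $\tilde O(n+\delta/\sqrt{\mu'})$ iterations in expectation.

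Let $y^*=Kx^*-b$, so that $(x^*,y^*)$ is a saddle point of (3). We claim that each stage starts with
$$\sqrt{\mu'}\|x-x^*\|\le\Delta,\qquad\|y-y^*\|\le\Delta.\tag{19}$$
This holds initially. Given (19), the ball of radius $\sqrt5\Delta$ contains every $(\sqrt{\mu'}x^*,y')$ with $\|y'-y^*\|\le\Delta$. For such $y'$,
$$\mathcal L(\bar x,y')-\Psi(x^*)+\tfrac12\|\bar y-y^*\|^2\le\Delta^2/8.\tag{20}$$
Since $\mathcal L(\bar x,y^*)\ge\Psi(x^*)$, the choice $y'=y^*$ gives $\|\bar y-y^*\|\le\Delta/2$.

With $t=\|K(\bar x-x^*)\|$, the same saddle inequality says that $\Psi(\bar x)-\Psi(x^*)\ge t^2/2$. Choose the admissible $y'$ nearest to $K\bar x-b$. Then (20) yields
$$\Psi(\bar x)-\Psi(x^*)-\tfrac12(t-\Delta)_+^2\le\Delta^2/8.$$
If $t>\Delta$, the left side exceeds $\Delta^2/2$, which is impossible. Hence $\Psi(\bar x)-\Psi(x^*)\le\Delta^2/8$.

For $\mu>0$ this implies $\sqrt\mu\|\bar x-x^*\|\le\Delta/2$. For $\mu=0$ we keep $x=x^0$ and have $\sqrt{\mu'}D=\Delta$ at every stage. In both cases (19) persists.

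There are $O(\log(L^2D^2/\varepsilon))$ stages. For $\mu=0$, the terms $\delta/\sqrt{\mu'}=\delta D/\Delta$ form a geometric series with sum $O(\delta D/\sqrt\varepsilon)$. Summing the bounds of Theorem 3.1 completes the proof. ∎

## 4. Applications

### 4.1. Computed Tomography

Let $N\ge2$ be a power of two. Images are functions that are constant on the cells of an $N\times N$ grid in the unit square, with the $L^2$ norm. Let $\mathcal R_\theta$ be the Radon transform at angle $\theta$, and let $\Pi$ average over detector bins of width $1/N$. The strip model is
$$Kx=\big(\sqrt{\pi/n_\theta}\;\Pi\mathcal R_\theta x\big)_\theta,$$
where $\theta$ ranges over any subset of $\{j\pi/n_\theta:0\le j<n_\theta\}$. Limited-angle scans are included.

**Lemma 4.1.** *We have $\|K\|=O(1)$. If $S$ averages over the cells of an $N'\times N'$ grid, where $N'$ divides $N$, then $\|K(I-S)\|^2=O(1/N'+1/n_\theta)$.*

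*Proof.* The first claim follows from $\|\mathcal R_\theta x\|^2\le\sqrt2\|x\|^2$.

For the second, suppose that $Sx=0$. Let $\hat x$ be the unitary Fourier transform and put $\varphi_t(\theta)=|\hat x(t\cos\theta,t\sin\theta)|^2$. The Fourier slice theorem gives $\|\mathcal R_\theta x\|^2=2\pi\int\varphi_t(\theta)\,dt$. With $a=\pi/n_\theta$,
$$a\varphi_t(\theta)\le\int_\theta^{\theta+a}\big(\varphi_t+a|\varphi_t'|\big).$$
Summing over the angles and integrating in polar coordinates gives
$$\frac{\|Kx\|^2}{2\pi}\le\int\frac{|\hat x(\xi)|^2}{|\xi|}\,d\xi+2a\int|\hat x|\,|\nabla\hat x|\,d\xi.$$
The last integral is at most $\sqrt2\|x\|^2$, because $x$ is supported in the unit square. The Poincaré inequality on each cell gives $|\langle x,\phi\rangle|\le\|x\|\|\nabla\phi\|/(\pi N')$ for all $\phi\in H^1(\mathbb R^2)$. By duality, $\|\hat x/|\xi|\|\le\|x\|/(\pi N')$. Cauchy–Schwarz then bounds the first integral by $\|x\|^2/(\pi N')$. ∎

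A strip meets $O(N')$ cells of the $N'\times N'$ grid. As in [1], we therefore count a projection on that grid as $N'/N$ full projections.

**Corollary 4.2.** *Let $n_\theta=N$, and let the assumptions of Theorem 2.1 hold. Put $\gamma=D^2/\varepsilon$ if $\mu=0$, and $\gamma=1/\mu$ otherwise, and suppose that $\gamma\ge1$. Up to a factor $\log(L^2D^2/\varepsilon)\operatorname{polylog}N$, ReSk reaches accuracy $\varepsilon$ with an expected*
$$\gamma^{2/5}+N^{-1/10}\gamma^{1/2}\ \text{ iterations}\qquad\text{and}\qquad1+N^{-1/2}\gamma^{1/2}\ \text{ full projections}.$$
*All other arithmetic is at most $\tilde O(N^2)$ times this iteration bound, and $O(N^2\log^2N)$ numbers are stored.*

*Proof.* Let $n$ be the largest power of four not exceeding $\min(\gamma,N)^{2/5}$. Use block averages on the grids $N_i=2^i\sqrt n$. By Lemma 4.1 we may take $\delta_i=CN_i^{-1/2}$ and $L=O(1)$, so that $\delta\asymp n^{-1/4}$. Theorem 2.1 gives the iteration bound.

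To count full projections, we multiply that bound by
$$\frac{\sqrt n}N+\sum_{i\ge1}\frac{N_i}N\Big(\frac{\delta_i}\delta+\frac1n\Big)=O\Big(\frac{\sqrt n}N+\frac{n^{1/4}}{\sqrt N}+\frac1n\Big)=O(1/n).$$
Finally, $m=O(N^2)$, $n^5\le N^2$, $n^4\le N^{8/5}$ and $r,H=O(\log N)$. ∎

If the angles fill an interval of fixed length, then $\|K\|\asymp1$, and the FISTA guarantee is of order $\gamma^{1/2}$ for both counts. The value $\mu=1/N$ corresponds to $\mu\asymp\delta_r^2$ and gives the bounds in the abstract. The case $\mu=0$ covers total variation with nonnegativity, which [1] studies numerically.

### 4.2. General Forward Operators

No grid hierarchy is needed if the decay of the singular values $s_1\ge s_2\ge\cdots$ of $K$ is known.

**Corollary 4.3.** *Suppose that $s_j\le Lj^{-\alpha}$ for known $L$ and fixed, known $\alpha>0$. Let $R$ be convex, let $D$ and $\varepsilon$ be as in Theorem 2.1, and suppose that $n=\lceil(LD/\sqrt\varepsilon)^{1/(1+\alpha)}\rceil<d$. With probability at least $9/10$ over a preprocessing step, ReSk reaches accuracy $\varepsilon$ using an expected $\tilde O(n)$ proximal steps and applications of $K$, and $\tilde O(n(d+m+n^5))$ further operations. It stores $O(\log d)$ vectors and $\tilde O(n^4)$ further scalars.*

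*Proof.* We use randomized subspace iteration [25], keeping the basis implicit. Let $\Omega$ have $\tilde O(n)$ rows and satisfy (14), with $\xi=1/2$, on the span of the first $n$ right singular vectors. Its Frobenius norm is at most $\sqrt{2d}$. Put $q=\lceil\log_4(4\sqrt d)\rceil$, and let $S_0$ project onto the range of $(K^*K)^q\Omega^*$. The Gram matrix of this operator takes $\tilde O(n)$ applications of $K$ to form. Afterwards $T_0$ takes $O(q)$ applications.

For a unit vector $x$ with $S_0x=0$, split $(K^*K)^qx=x'+x''$ into its component in the leading singular space and the rest. Then $\|x''\|\le s_{n+1}^{2q}$. Since $\Omega x'=-\Omega x''$, we also have $\|x'\|\le2\sqrt{2d}\,\|x''\|$. Jensen's inequality gives
$$\|Kx\|^{2q}\le\langle x,(K^*K)^qx\rangle\le4\sqrt d\,s_{n+1}^{2q}.$$
Thus $\|K(I-S_0)\|\le2s_{n+1}$. Apply Theorem 2.1 with $r=1$, $\delta=2Ln^{-\alpha}$ and norm bound $2L$. ∎

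In terms of the number $k$ of evaluations, this is the rate $k^{-2-2\alpha}$, up to logarithms, in place of $k^{-2}$. Memory and overhead per evaluation remain nearly linear as long as $n^5\le d+m$.

## 5. Discussion

These results are asymptotic. The constants and logarithmic factors are large, and we have run no numerical experiments, so we do not claim that ReSk is faster at present image sizes. The analysis assumes exact proximal steps and real arithmetic, and replay needs reproducible evaluations. We prove no lower bounds.

Three questions remain open.

- Can the terms $n^4$ and $n^5$ be reduced? This would permit larger coarse spaces at the same cost.
- Can the same iteration bound be attained with a constant number of stored images, or without random sketches?
- Does the method extend to nonlinear forward models, such as those of spectral CT?

## 6. Conclusion

For every convex regularizer with an exact proximal operator, a coarse space of dimension $n$ can replace $\|K\|$ by the norm on the details, at an additive cost of $n$ iterations per digit. Fine resolutions are then needed only occasionally. The extra memory and work per iteration consist of a term nearly linear in the problem size and a polynomial in $n$. Up to logarithmic factors and powers of the number of resolutions, multiresolution sketching can thus reduce both the number of iterations and their cost.
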